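\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\cB{\mathcal B}
\def\cC{\mathcal C}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cO{\mathcal O}
\def\cQ{\mathcal Q}
\def\cS{\mathcal S}
\def\cU{\mathcal U}
\def\cZ{\mathcal Z}
\def\fA{\mathscr A}
\def\noi{\noindent}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\jump}{jump}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{When does the linearization force the Hopf bifurcation?\\ Exact criteria for $C^1$ nonlinearities}
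\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(\alpha)$ be a continuous path of invertible real matrices on a compact interval. Its eigenvalues may slide along the imaginary axis, with arbitrary multiplicities and resonances. We give a necessary and sufficient condition for the system $\dot x=A(\alpha)x+r(\alpha,x)$ to have arbitrarily small periodic solutions of bounded period for every higher order term $r$ of class $C^1$ in $x$. The condition is an inequality for the winding of the characteristic polynomial along a contour which may cut through sliding eigenvalues. A stronger condition is necessary and sufficient for a connected branch of such solutions to exist for every such $r$. The two conditions differ already in $\R^4$, so a linearization can force the Hopf bifurcation without forcing a branch. Both conditions persist under small perturbations of $A$ and thus apply to interval systems.
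\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=A(\alpha)x+r(\alpha,x),\qquad \alpha\in I=[\alpha_-,\alpha_+],\quad x\in\R^d,
\end{equation}
where $A(\alpha)$ is invertible and $r$ is of higher order at $x=0$. Since Hopf's work \cite{Hopf}, many theorems have deduced the existence of small periodic solutions from the spectrum of $A$ alone. Topological methods removed the assumptions of transversality and simplicity \cite{AY,CMY78,Ize85,Fie85,KK}; see also \cite{IV,AED}. Most of this theory, including the recent accounts \cite{Fie19,Gha}, deals with isolated parameter values at which $A(\alpha)$ has imaginary eigenvalues.

Hooton, Balanov, Krawcewicz and Rachinskii \cite{HBKR} pointed out that isolation is lost when the coefficients are only known to lie in given intervals: an eigenvalue may then {\it slide} along the imaginary axis. Put
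\[
\Lambda(\alpha,\beta)=\det(i\beta-A(\alpha)).
\]
The hypotheses of \cite{HBKR} provide a closed curve in the $(\alpha,\beta)$-plane on which $\Lambda(\alpha,k\beta)\ne0$ for all $k\in\N$ and along which $\Lambda$ has non-zero winding number. The conclusion is that a branch of periodic solutions bifurcates from zero.

These conditions are sufficient. The goal of this paper is to determine exactly which linearizations force the bifurcation. We do so for all continuous paths of invertible matrices and for nonlinearities of class $C^1$ in $x$.

The answer involves the set $V$ of points $(\alpha,\beta)$ such that $2\pi/\beta$ is the minimal period of a solution of $\dot x=A(\alpha)x$. A {\it contour} is a closed curve $\gamma$ which avoids $V$, except that it may cross $V$ vertically at finitely many points where $i\beta$ is a simple eigenvalue and none of $2i\beta,3i\beta,\dots$ is an eigenvalue. Let $n(\gamma)$ be the number of crossings, and let $w(\gamma)$ be the number of turns made by $\Lambda$ along $\gamma$, the jumps at the crossings being left out. We prove the following.
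\begin{itemize}
\item Arbitrarily small periodic solutions of bounded period exist for every $r$ if and only if some contour satisfies $|w(\gamma)|>n(\gamma)/2$ (Theorem \ref{thm:point}).
\item A connected branch of such solutions exists for every $r$ if and only if some contour satisfies $n(\gamma)=0$ and $w(\gamma)\neq0$ (Theorem \ref{thm:branch}).
\end{itemize}
Contours with $n(\gamma)>0$ detect bifurcations that the equivariant degree of the linearization misses. Example \ref{ex:one} is a path in $\R^4$ for which this degree vanishes on every parameter domain where it is defined. Every nonlinearity nevertheless produces periodic solutions of all small amplitudes, and some nonlinearity produces no branch. Forced bifurcation without a branch is known for variational problems \cite{Boh}, but no variational structure is present here.

The closest earlier converse results concern abstract equations. They include Ize's theorem on multiparameter bifurcation \cite{Ize88}, the equivariant obstruction theory of \cite{Ize85,IV}, and the theorem of Alexander and Fitzpatrick on spectral flow at isolated singular points \cite{AF}. For \eqref{eq:sys} there are two further difficulties. The perturbation must be a vector field, whereas those methods give a non-local operator on periodic functions. It must also be constructed over an arbitrary closed set of critical parameters, along which the resonances and the Jordan structure change.

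\medskip
{\bf Method.}
Sufficiency is proved with the $S^1$-degree \cite{DGJM,IV,AED} and the notion of virtual period of Chow, Mallet-Paret and Yorke \cite{CMY83} (see also \cite{Fie85}). In the absence of bifurcation, the nonlinearity selects a continuous argument of $\Lambda$ on the complement of $V$. At a simple non-resonant eigenvalue this argument can jump only by $\pm\pi$, which gives $|w|\le n/2$. For $n=0$ the reasoning is close to the classical one.

Necessity takes most of the work. We show that the jumps of the argument are complete local invariants of homogeneous vector fields without periodic solutions, and we find all values that they take. The local fields are glued over $I$ and over all scales, and the scale is then tied to $|x|$. To destroy branches, we let the amplitude also determine which frequency is forbidden.

\medskip
Section \ref{sec:prelim} contains the definitions, Section \ref{sec:main} the statements and Section \ref{sec:examples} the examples. Sufficiency is proved in Section \ref{sec:suff}, and necessity in Sections \ref{sec:local} and \ref{sec:nec}. The remaining statements are proved in Section \ref{sec:rest}. The Appendix lists the properties of the $S^1$-degree that we use.

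\section{Preliminaries}\label{sec:prelim}

\subsection{Hopf bifurcation}
The following assumptions are made throughout.

\medskip
\noi{\bf (A)} The map $A:I\to GL(d,\R)$ is continuous.

\smallskip
\noi{\bf (N)} The maps $r$ and $D_xr$ are continuous on $I\times\R^d$ and vanish at $x=0$.

\medskip
A map $r$ satisfying {\bf (N)} is called a {\it nonlinearity}. Put $\Pi=I\times(0,\infty)$, $S^1=\R/2\pi\Z$ and $W=H^1(S^1;\R^d)$. The circle acts on $W$ by time shifts.

\begin{definition}\label{def:hopf}
A {\it cycle} of \eqref{eq:sys} is a triple $(\alpha,\beta,u)\in\Pi\times W$ such that $u$ is non-constant and $\beta\dot u=A(\alpha)u+r(\alpha,u)$. A point $(\alpha,\beta)\in\Pi$ is a {\it Hopf point} if $(\alpha,\beta,0)$ is a limit of cycles. A {\it branch} is a connected set of cycles whose closure in $\Pi\times W$ is compact and contains a point with $u=0$.
\end{definition}

A cycle gives the solution $u(\beta t)$ of period $2\pi/\beta$. This period is not required to be minimal.

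\subsection{Virtual frequencies and contours}
For an invertible matrix $B$ and $\beta>0$, put
\begin{gather*}
M(B,\beta)=\{k\in\N:\ ik\beta \text{ is an eigenvalue of } B\},\\
Z(B)=\{\beta: M(B,\beta)\neq\emptyset\},\qquad V(B)=\{\beta\in Z(B):\ \gcd M(B,\beta)=1\}.
\end{gather*}
The set $Z(B)$ can accumulate only at $0$. The set $V(B)$ is finite, and the numbers $2\pi/\beta$ with $\beta\in V(B)$ are the virtual periods of \cite{CMY83}. We call $\beta\in V(B)$ {\it simple} if $M(B,\beta)=\{1\}$ and $i\beta$ is algebraically simple.

Let $Z$ and $V$ be the subsets of $\Pi$ with fibers $Z(A(\alpha))$ and $V(A(\alpha))$. Both are closed, since $M$ can only decrease under small perturbations. All zeros of $\Lambda$ in $\Pi$ belong to $V$.

\begin{definition}
A {\it crossing} is a vertical segment in $\Pi$ which meets $V$ in exactly one point, this point being simple and not an endpoint. An {\it admissible path} $\gamma$ is a finite concatenation of crossings and of paths in $\Pi\setminus V$. It is a {\it contour} if it is closed. We write $n(\gamma)$ for the number of crossings in $\gamma$, and $w(\gamma)$ for the increment of $\frac1{2\pi}\arg\Lambda$ along $\gamma$, with the jumps at the crossings omitted.
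\end{definition}

The one-sided limits of the argument exist because $\Lambda$ is a polynomial in $\beta$.

\subsection{Phases}
A {\it phase} is a continuous function $\theta:\Pi\setminus V\to\R$ such that $\Lambda=|\Lambda|e^{2\pi i\theta}$ and $\theta\to d/4$ as $\beta\to\infty$. Its {\it jump} at $(\alpha,\zeta)\in V$ is $\theta(\alpha,\zeta+0)-\theta(\alpha,\zeta-0)$. The jump lies in $\frac m2+\Z$, where $m\ge0$ is the algebraic multiplicity of $i\zeta$. A phase is {\it tight} if its jump at each simple point is $\frac12$ or $-\frac12$.

\begin{lemma}\label{lem:phase}
{\rm(i)} A phase exists if and only if $w(\gamma)=0$ for all contours with $n(\gamma)=0$.

{\rm(ii)} A tight phase exists if and only if $|w(\gamma)|\le n(\gamma)/2$ for all contours.
\end{lemma}

\begin{proof}
Part (i) is the lifting criterion for the argument. If a tight phase exists, its total increment along a contour is zero, so $w(\gamma)$ is a sum of $n(\gamma)$ numbers $\pm\frac12$.

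For the converse we use the usual construction of a potential by shortest paths. In each class of points of $\Pi\setminus V$ joined by admissible paths, fix a point $p_0$ and a value $\theta_0$ of $\frac1{2\pi}\arg\Lambda(p_0)$. Put
\[
\theta(p)=\theta_0+\inf\{w(\gamma)+n(\gamma)/2:\ \gamma \text{ is admissible from } p_0 \text{ to } p\}.
\]
Closing $\gamma$ by a fixed path and using the hypothesis, we see that the infimum is finite. Each number $\theta_0+w(\gamma)+n(\gamma)/2$ is a value of $\frac1{2\pi}\arg\Lambda(p)$, hence so is $\theta(p)$. Appending an admissible path $\gamma$ from $p$ to $p'$, or its reverse, gives
\[
|\theta(p')-\theta(p)-w(\gamma)|\le n(\gamma)/2 .
\]
Thus $\theta$ is continuous and has jumps $\pm\frac12$ at simple points. Adding an integer gives the normalization at infinity.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Abstract results}

\begin{theorem}\label{thm:point}
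Under assumption {\bf (A)}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] For every $r$ satisfying {\bf (N)}, system \eqref{eq:sys} has a Hopf point.
\item[\rm(b)] There is $\beta_*>0$ such that, for every $r$ satisfying {\bf (N)} and every sufficiently small $\rho>0$, system \eqref{eq:sys} has a cycle with $\|u\|=\rho$ and $\beta\ge\beta_*$.
\item[\rm(c)] There is a contour $\gamma$ with $|w(\gamma)|>n(\gamma)/2$.
\end{itemize}
In {\rm(b)} one can take any positive $\beta_*$ smaller than the minimum of $\beta$ on $\gamma$.
\end{theorem}

\begin{theorem}\label{thm:branch}
Under assumption {\bf (A)}, system \eqref{eq:sys} has a branch for every $r$ satisfying {\bf (N)} if and only if there is a contour $\gamma$ with $n(\gamma)=0$ and $w(\gamma)\ne0$.
\end{theorem}

\begin{remark}
The curves supplied by conditions (P4) and (P5) of \cite{HBKR} avoid the larger set $Z$, so those conditions imply the one in Theorem \ref{thm:branch}. On the other hand, \cite{HBKR} allows $r=o(|x|)$ to be merely continuous. Our necessity statements carry over to that class, while our proof of sufficiency uses {\bf (N)}.

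The nonlinearities that we construct need not be $C^2$ at the origin, and we make no claim of necessity in smoother classes. Note also that the absence of Hopf points does not exclude small solutions whose periods tend to infinity.
\end{remark}

\subsection{Corollaries}
Without sliding, the two criteria reduce to the classical sufficient condition, which is therefore also necessary.

\begin{corollary}\label{cor:isolated}
Assume {\bf (A)}, and let $A(\alpha)$ be hyperbolic except at finitely many interior points of $I$. Then each of the conditions in Theorems \ref{thm:point} and \ref{thm:branch} is equivalent to the following: at some $\alpha$ and some $\omega>0$, the net number of eigenvalues crossing the imaginary axis through $i\omega$ is non-zero.
\end{corollary}

\subsection{Interval systems}
Let $\fA(\alpha)$, $\alpha\in I$, be interval matrices. As in \cite{HBKR}, a {\it selector} is a continuous path with $A(\alpha)\in\fA(\alpha)$. The next statement shows that if a nominal path forces the bifurcation, then so do all selectors of a sufficiently narrow interval system around it, with a common bound on the period.

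\begin{corollary}\label{cor:robust}
Assume {\bf (A)}, and let $\gamma$ be a contour as in Theorem \ref{thm:point}{\rm(c)} or in Theorem \ref{thm:branch}. Then the same curve is such a contour for every continuous path sufficiently close to $A$ in the uniform norm.
\end{corollary}

Contours with crossings also allow one to dispense with hyperbolicity on the unstable side.

\begin{theorem}\label{thm:interval}
Let all matrices in $\fA(\alpha)$, $\alpha\in I$, be invertible. Suppose that there are $\beta_1>0$ and $\alpha_1,\alpha_2\in I$ such that:
\begin{itemize}
\item[\rm(i)] every eigenvalue $i\omega$, $\omega>0$, of these matrices satisfies $\beta_1<\omega<3\beta_1$;
\item[\rm(ii)] all matrices in $\fA(\alpha_1)$ are Hurwitz stable;
\item[\rm(iii)] each matrix in $\fA(\alpha_2)$ has an eigenvalue with positive real part and at most one pair of imaginary eigenvalues, counted with multiplicity.
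\end{itemize}
Then every selector satisfies statements {\rm(a)} and {\rm(b)} of Theorem \ref{thm:point}, with any positive $\beta_*<\beta_1$.
\end{theorem}

\section{Examples}\label{sec:examples}
Put $I=[-3,3]$, $\tau_1(\alpha)=-\max\{|\alpha|-2,0\}$ and $\tau_2(\alpha)=1-\alpha^2$.

\begin{example}[A Hopf point is forced, a branch is not]\label{ex:one}
Let $A=\operatorname{diag}(\tau_1+i,\tau_2+i)$ on $\C^2=\R^4$. Then $V=[-2,2]\times\{1\}$, and the points of $V$ with $\alpha\neq\pm1$ are simple. Up to a factor without zeros in $\Pi$,
\[
\Lambda=\big(i(\beta-1)-\tau_1\big)\big(i(\beta-1)-\tau_2\big).
\]
Outside $V$ neither factor takes values in $(-\infty,0]$, so a phase exists. By Theorem \ref{thm:branch}, some nonlinearity produces no branch. Also, every $\Lambda(\alpha,l\beta)$ has winding number zero along each closed curve in $\Pi\setminus Z$, so the $S^1$-degree of the linearization vanishes whenever it is defined.

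The boundary of $[-3,0]\times[\frac34,2]$ is a contour with $n=1$. The two factors contribute $-\frac12$ and $-1$ to $w$. By Theorem \ref{thm:point}, every nonlinearity produces cycles of all small amplitudes.

Now replace each of the sixteen real entries of $A$ by an interval of radius $\varepsilon<\frac18$ around it. Since $A$ is normal, the eigenvalues stay within $4\varepsilon<\frac12$ of the spectrum of $A$. Theorem \ref{thm:interval} applies with $\beta_1=\frac12$, $\alpha_1=-3$ and $\alpha_2=0$.
\end{example}

\begin{example}[The side from which an eigenvalue arrives matters]
Replace $\tau_1$ by $-\tau_1$. This does not change $A$ on $[-2,2]$, and it does not change $V$. The first factor of $\Lambda$ now contributes the jump $-\frac12$ along $V$. The second contributes $1$ for $|\alpha|<1$ and $0$ for $|\alpha|>1$. The phase is tight, so some nonlinearity produces no Hopf point, although the eigenvalue $\tau_2+i$ crosses the axis transversally twice.
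\end{example}

\begin{example}[A resonant oscillator removes the obstruction]
Let $A=\operatorname{diag}(\tau_1+i,\tau_2+i,\tau_1+2i)$ on $\R^6$. Then $V=[-2,2]\times\{1,2\}$, and only the points with $\beta=2$ are simple. The phase has jump $\frac12$ there. Hence some nonlinearity produces no Hopf point, although $A$ contains Example \ref{ex:one} as a direct summand.
\end{example}

\section{Proof of sufficiency in Theorems \ref{thm:point} and \ref{thm:branch}}\label{sec:suff}

\subsection{Fields and their index}
Let $\cC$ be the Banach space of continuous maps $X:\R^d\to\R^d$ with $X(0)=0$ which are $C^1$ off the origin and have finite norm $\|X\|=\sup_{x\ne0}|DX(x)|$. Its elements are called {\it fields}. Matrices are fields, and $\|X\|$ is a Lipschitz constant of $X$. Put
\[
F_X(\beta,u)=\beta\dot u-X(u)\in L^2(S^1;\R^d).
\]
We say that $X$ {\it has frequency} $\beta$ if $F_X(\beta,u)=0$ for some $u\neq0$. It then has all the frequencies $\beta/p$, $p\in\N$. In this section and the next, $A_0$ denotes an invertible matrix.

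\begin{lemma}\label{lem:elem}
{\rm(i)} If $C\subset(0,\infty)\setminus Z(A_0)$ is closed in $\R$, no field near $A_0$ has a frequency in $C$.

{\rm(ii)} If $M(A_0,\zeta)\subset p\N$ and $(X,\beta)$ is near $(A_0,\zeta)$, every solution of $F_X(\beta,u)=0$ is $2\pi/p$-periodic.

{\rm(iii)} If $\beta>\|X\|$, every solution of $F_X(\beta,u)=0$ is constant.
\end{lemma}

\begin{proof}
Norms of functions are taken in $L^2$ here. By Fourier series, $\|\beta\dot u-A_0u\|\ge c\|u\|$ for $\beta\in C$, with $c>0$; this gives (i). In (ii), the same estimate holds for $v=u-u(\cdot+2\pi/p)$, which has no modes in $p\Z$, while $\|\beta\dot v-A_0v\|\le\|X-A_0\|\|v\|$. For (iii), let $\bar u$ be the mean of $u$. Then $\beta\|\dot u\|^2=\langle X(u)-X(\bar u),\dot u\rangle\le\|X\|\|\dot u\|^2$.
\end{proof}

An {\it auxiliary function} is a continuous $S^1$-invariant function $\varsigma$ of $u\in W$ and of parameters which is bounded on bounded sets, negative at $u=0$ and positive for $\|u\|\ge2$. Unless another one is specified, $\varsigma=\|u\|-1$.

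Let $(X_\xi,\beta_\xi,\varsigma_\xi)$ be a continuous family over an oriented disc $D$. Suppose that the fields lie in a ball of $\cC$ which contains a matrix and no field with a non-zero equilibrium. If the map $(\xi,u)\mapsto(\varsigma_\xi(u),F_{X_\xi}(\beta_\xi,u))$ has no zeros over $\partial D$, its $S^1$-degree is defined. We denote the coefficients by $\ind_l$, $l\in\N$, with the common sign chosen so that, for families of matrices,
\begin{equation}\label{eq:linear}
\ind_l=\text{winding number of }\det(il\beta_\xi-X_\xi)\text{ along }\partial D
\end{equation}
(see {\bf (D4)}). By convexity, the index depends only on the data over $\partial D$. If there are no non-zero solutions over $\partial D$, it does not depend on $\varsigma$.

\subsection{Reduction to the kernel}\label{sub:red}
Fix $\zeta\in Z(A_0)$. Let $U\subset\R^d$ be the spectral subspace of the eigenvalues $\pm ik\zeta$, $k\in M(A_0,\zeta)$, and let $P$ be the spectral projection onto it. Identify $U$ with $\C^{m_1}\oplus\dots\oplus\C^{m_g}$ so that
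\[
A_0|_U=S(\zeta+N),
\]
where, on the $j$-th summand, $S=ik_j$ with $k_j\in M(A_0,\zeta)$, and $N(x_1,\dots,x_{m_j})=(x_2,\dots,x_{m_j},0)$.

Let $K=\C^g$, with the circle acting with weights $k_j$, and let $\Sigma$ be the unit sphere of $K$. Denote by $z(x)\in K$ the vector of first coordinates of $x\in U$. Let $E:K\to U$ place $ik_jq_j$ in the last coordinate of the $j$-th summand and zeros elsewhere.

We identify $x\in U$ with the function $e^{tS}x\in W$. The projection
\[
\Pr u=\frac1{2\pi}\int_0^{2\pi}e^{-tS}Pu(t)\,dt
\]
onto these functions commutes with $L(b)=(\zeta+b)\frac d{dt}-A_0$, and $L(b)=S(b-N)$ on $U$. Choose $\delta\in(0,\zeta)$ so that $L(b)$ is invertible on $\ker\Pr$ for $|b|\le\delta$. Then $\zeta$ is the only point of $Z(A_0)$ in $[\zeta-\delta,\zeta+\delta]$. Consider the system
\begin{equation}\label{eq:red}
F_X(\zeta+b,u)=Eq,\qquad z(\Pr u)=z
\end{equation}
for the unknowns $(u,q)\in W\times K$.

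\begin{lemma}\label{lem:red}
For $X$ near $A_0$, $z\in K$ and $|b|\le\delta$, system \eqref{eq:red} has a unique solution $u_X(z,b)$, $q_X(z,b)$. It is equivariant, and it is $C^1$ in $(X,z,b)$ for $z\ne0$. For $X=A_0$ the reduced map $q_X$ equals
\[
q^\circ(z,b)=(b^{m_1}z_1,\dots,b^{m_g}z_g).
\]
The non-zero solutions of $F_X(\zeta+b,u)=0$ correspond to the zeros of $q_X(\cdot,b)$ with $z\ne0$. Up to a fixed sign, the index of a family $(X_\xi,\zeta+b_\xi,\varsigma_\xi)$ is the $S^1$-degree of
\[
(\xi,z)\mapsto\big(\varsigma_\xi(u_{X_\xi}(z,b_\xi)),\,q_{X_\xi}(z,b_\xi)\big).
\]
\end{lemma}

\begin{proof}
Solving along the Jordan chains shows that $(u,q)\mapsto(L(b)u-Eq,z(\Pr u))$ is an isomorphism, and gives the formula for $q^\circ$. The difference $F_X-L(b)$ has a small Lipschitz constant, so the contraction principle applies. For $z\neq0$ the function $u_X(z,b)$ does not vanish, and the implicit function theorem gives the regularity.

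Write $u=u_X(z,b)+v$ with $z(\Pr v)=0$. Then
\[
F_X(\zeta+b,u)=Eq_X(z,b)+L(b)v+O(\|X-A_0\|\,\|v\|).
\]
Removing the last term by a linear homotopy does not change the zeros, and neither does replacing $\varsigma(u)$ by $\varsigma(u_X(z,b))$. Next, in $v=u-u_X(z,b)$, deform $u_X(z,b)$ linearly to $u_{A_0}(z,0)$. Up to a linear isomorphism, we arrive at a suspension of the finite-dimensional map, and {\bf (D1)} applies.
\end{proof}

The argument about the degree uses only that $F_X-L(b)$ is equivariant and completely continuous, vanishes at $u=0$, and has a small Lipschitz constant.

\subsection{The phase of a field}
An auxiliary function $\varsigma(\beta,u)$ is a {\it barrier} for $X$ on an interval of frequencies if it vanishes at no solution of $F_X(\beta,u)=0$ with $\beta$ in that interval. Denote by $\nu(X',X;\beta,\beta')$ the index $\ind_1$ of the family $((1-s)X'+sX,\beta'',\varsigma)$ over $(s,\beta'')\in[0,1]\times[\beta,\beta']$, when it is defined. By Lemma \ref{lem:elem}(iii), we may take $\beta'=\infty$.

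Suppose that $A_0$ and $X$ lie in an open ball $\cU\subset\cC$ in which no field has frequency $\beta$, and that $X$ is given a barrier on $[\beta,\infty)$. Choose a hyperbolic matrix $B\in\cU$. Let $\theta_B(\beta)$ be the continuous branch of $\frac1{2\pi}\arg\det(i\beta-B)$ which tends to $d/4$ at infinity. Let $\Delta(B,A_0)$ be the increment of $\frac1{2\pi}\arg\det(i\beta-\cdot)$ along the segment from $B$ to $A_0$. Define
\[
\vartheta(A_0,X;\beta)=\theta_B(\beta)+\Delta(B,A_0)-\nu(B,X;\beta,\infty).
\]
If $B'\in\cU$ is also hyperbolic, \eqref{eq:linear} gives $\nu(B,B';\beta,\infty)=\theta_B(\beta)+\Delta(B,B')-\theta_{B'}(\beta)$. By additivity, $\vartheta$ does not depend on $B$, and hence not on $\cU$. Homotopy invariance gives the following property.

\medskip
\noi{\bf (H)} The number $\vartheta(A_0,X;\beta)$ is a value of $\frac1{2\pi}\arg\det(i\beta-A_0)$. For fixed $\beta$, it varies continuously with $A_0$, $X$ and the barrier. For large $\beta$, it is the branch tending to $d/4$.

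\medskip
Now let $\zeta\in Z(A_0)$, let $X$ and $B$ be near $A_0$, and let $X$ have a barrier on $[\zeta-\delta,\zeta+\delta]$. Put
\[
\jump_\zeta X=\tfrac12(m_--m_+)+\nu(B,X;\zeta-\delta,\zeta+\delta),
\]
where $m_-$ and $m_+$ count the eigenvalues of $B$ near $i\zeta$ in the left and right half-planes. By \eqref{eq:linear}, this number does not depend on $B$. For $X$ close enough to $A_0$ it does not depend on $\delta$.

Fix $\beta<\beta'$ outside $Z(A_0)$. Let $w_0$ be the increment of $\frac1{2\pi}\arg\det(i\cdot-A_0)$ on $[\beta,\beta']$, jumps omitted. Factoring the characteristic polynomial of $B$, and using Lemma \ref{lem:elem}(i) and additivity, we obtain
\begin{equation}\label{eq:vertical}
\vartheta(A_0,X;\beta')-\vartheta(A_0,X;\beta)=w_0+\sum_{\zeta\in Z(A_0)\cap(\beta,\beta')}\jump_\zeta X
\end{equation}
for $X$ close enough to $A_0$. Here and in the next lemma, the required closeness does not depend on the barrier.

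\begin{lemma}\label{lem:jump}
Let $X$ be near $A_0$.

{\rm(i)} If $\zeta\in Z(A_0)\setminus V(A_0)$, then $\jump_\zeta X=0$.

{\rm(ii)} If $\zeta$ is simple and the barrier is $\|u\|-1$, then $\jump_\zeta X=\pm\frac12$.
\end{lemma}

\begin{proof}
(i) Here $m_\pm=0$. The weights $k_j$ have a common divisor greater than one, so $K$ has no free orbits. By Lemma \ref{lem:red} and {\bf (D2)}, $\nu=0$.

(ii) Here $K=\C$ and $q^\circ=bz$. The equation $\|u_X(z,b)\|=1$ has the form $|z|=\varrho(b)$, with $\varrho$ close to a constant in $C^1$. On this set $q_X=\kappa(b)z$, where $\kappa$ has no zeros and is $C^1$-close to the function $b$. Its real part increases, so the curve $\kappa$ meets the imaginary axis exactly once. For $B=A_0\pm\eta\,{\rm Id}$ with small $\eta>0$, the corresponding curve is $b\pm i\eta$. Choose the sign so that the two curves pass the origin on the same side. The winding number of $\kappa$ along the boundary of the parameter rectangle is then zero, so $\nu=0$.
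\end{proof}

\subsection{End of the proof}
Let $\gamma$ be a contour lying in $\{\beta>\beta_*\}$. Without changing $w$ and $n$, we may assume that $\gamma$ is a polygon with sides parallel to the axes, and that its vertices and horizontal sides avoid $Z$. Indeed, $Z$ is closed and has discrete fibers. A short piece of a horizontal side can therefore be moved off $Z$ by an arbitrarily small vertical shift, and finitely many pieces suffice.

Let $\chi$ be a smooth function with compact support, equal to $1$ at all values of the functions with $\|u\|\le2$. As $\rho\to0$, the fields
\[
X_\alpha(x)=A(\alpha)x+\chi(x)\rho^{-1}r(\alpha,\rho x)
\]
tend to $A(\alpha)$ in $\cC$, uniformly in $\alpha$. Fix a small $\rho$, and suppose that they have barriers on $[\beta_*,\infty)$ depending continuously on $\alpha$. Add the increments of $\vartheta(A(\alpha),X_\alpha;\beta)$ along the sides of $\gamma$. By {\bf (H)}, \eqref{eq:vertical} and Lemma \ref{lem:jump}(i),
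\begin{equation}\label{eq:balance}
0=w(\gamma)+\sum_{\text{crossings}}\pm\jump_\zeta X_\alpha .
\end{equation}

If \eqref{eq:sys} has no cycle with $\|u\|=\rho$ and $\beta\ge\beta_*$, then $\|u\|-1$ is such a barrier, and Lemma \ref{lem:jump}(ii) gives $|w(\gamma)|\le n(\gamma)/2$. This proves (c)$\Rightarrow$(b) in Theorem \ref{thm:point}. The implication (b)$\Rightarrow$(a) follows from Lemma \ref{lem:elem}(iii) and compactness.

Now let $n(\gamma)=0$ and $w(\gamma)\ne0$. By \eqref{eq:balance}, there is no continuous family of barriers. Take $\beta^*>\max\{\beta_*,\max_\alpha\|X_\alpha\|\}$. Let $\cS$ be the compact set of solutions $(\alpha,\beta,u)$ of $F_{X_\alpha}(\beta,u)=0$ with $\beta\in[\beta_*,\beta^*]$ and $\|u\|\le2$. Suppose that no component of $\cS$ meets both $\{u=0\}$ and $\{\|u\|=2\}$. Then $\cS$ splits into disjoint compact sets $\cS_0$ and $\cS_1$ which contain its points with $u=0$ and with $\|u\|=2$, respectively \cite{Kur}. They are invariant because orbits are connected. Hence
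\[
\dist(\cdot,\cS_0\cup\{u=0\})-\dist(\cdot,\cS_1\cup\{\|u\|\ge2\})
\]
is a family of barriers, a contradiction.

So $\cS$ contains a continuum joining the two sets. By the boundary bumping theorem \cite{Kur}, each component of its part with $u\neq0$ has a limit point with $u=0$. Multiplying $u$ by $\rho$ gives a branch. \hfill$\Box$

\section{Homogeneous fields without periodic solutions}\label{sec:local}
Let $\cH\subset\cC$ be the subspace of fields which are positively homogeneous of degree one. In the first three subsections, $A_0$, $\zeta$ and the notation are as in Subsection \ref{sub:red}.

\subsection{Realization of reduced maps}
Let $\cQ$ be the space of equivariant maps $q:K\times[-\delta,\delta]\to K$ which are positively homogeneous of degree one in $z$ and $C^1$ for $z\ne0$. It carries the norm of $C^1(\Sigma\times[-\delta,\delta])$. By Lemma \ref{lem:red}, $X\mapsto q_X$ maps a neighborhood of $A_0$ in $\cH$ continuously to $\cQ$. From now on, zeros of such maps are always taken with $z\in\Sigma$.

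The next lemma turns abstract equivariant perturbations into vector fields. The auxiliary system in its proof is of the kind used by Bottkol \cite{Bot}.

\begin{lemma}\label{lem:real}
There is a continuous map $R$ from a neighborhood of $(A_0,q^\circ)$ in $\cH\times\cQ$ to $\cH$ such that:
\begin{itemize}
\item[\rm(i)] $R(X,q_X)=X$, and $R(X,q)=X$ outside a prescribed conic neighborhood of $U\setminus\{0\}$;
\item[\rm(ii)] for $|b|\le\delta$, the field $R(X,q)$ has frequency $\zeta+b$ if and only if $q(\cdot,b)$ has a zero;
\item[\rm(iii)] up to a fixed sign, the index of a family $(R(X_\xi,q_\xi),\zeta+b_\xi)$ is the degree of $(|z|-1,q_\xi(z,b_\xi))$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Theta(x,b)=E(q_X-q)(z(x),b)$ and
\[
G(b,u)=F_X(\zeta+b,u)-\Theta(\Pr u,b).
\]
If $F_X$ is replaced by $G$ in \eqref{eq:red}, the solution is $(u_X,q)$. Thus (ii) and (iii) hold for the operator $G$. It remains to replace $G$ by a field.

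For $x$ in a thin invariant cone around $\ker N\setminus\{0\}$ in $U$, consider the system
\begin{equation}\label{eq:aux}
\Pr u=x,\qquad(1-\Pr)G(b,u)=0,\qquad \re\langle S^{-1}\Pr G(b,u),x\rangle=0 .
\end{equation}
For $G=L(b)$ it has the non-degenerate solution $u=x$, $b=\re\langle Nx,x\rangle/|x|^2$. For $(X,q)$ near $(A_0,q^\circ)$ it therefore has a unique nearby solution $(b(x),u(x))$. This solution is $C^1$, equivariant and homogeneous.

The map $h(x)=Pu(x)(0)$ is homogeneous and $C^1$-close to the identity, so it has a $C^1$ inverse on a fixed smaller cone. Let $\chi$ be a smooth function on $\R^d\setminus\{0\}$, homogeneous of degree zero, equal to $1$ near $\ker N$ and supported in a sufficiently thin cone. Define
\[
R(X,q)(y)=X(y)+\chi(y)\,\Theta(x,b(x)),\qquad x=h^{-1}(Py).
\]
Inversion and composition are continuous in $C^1$. Hence $R$ is continuous, and (i) is clear.

Put $G'(b,u)=F_{R(X,q)}(\zeta+b,u)$. By equivariance, $Pu(x)(t)=h(e^{tS}x)$. Hence $G'=G$ at the points $(b(x),u(x))$ with $x$ in a fixed cone around $\ker N$. These points therefore solve \eqref{eq:aux} for each operator $G_\tau=(1-\tau)G+\tau G'$, $0\le\tau\le1$.

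Each $G_\tau$ is a small homogeneous perturbation of $L(b)$. So its zeros with $\|u\|=1$ have $b$ near $0$ and $u$ near $\ker N$. Such a zero solves \eqref{eq:aux} for $G_\tau$, and by uniqueness it is one of the points $(b(x),u(x))$. Thus all $G_\tau$ have the same zeros, and (ii) and (iii) pass from $G$ to $G'$.
\end{proof}

\subsection{Models}
We need a class of reduced maps which can be made arbitrarily $C^1$-close to $q^\circ$ without creating zeros. Write $z=(z',z'')$, where $z'$ collects the coordinates with $m_j=1$ and $z''$ those with $m_j\ge2$.

\begin{definition}
A {\it model} is an equivariant $C^1$ map $q=q^\circ+\phi:\Sigma\times\R\to K$ such that $\partial_b\phi$ has compact support contained in $\{z''\ne0\}$. It is extended to all $z$ by homogeneity. A {\it path} of models is $C^1$ in all variables and satisfies the support condition uniformly.
\end{definition}

Models form a convex set. For a model, $\phi$ is bounded on $\Sigma\times\R$, so there are no zeros with large $|b|$. For $0<t\le1$ define
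\[
(T_tq)_j(z,b)=t^{e_j}q_j\big((z',tz''),\,b/t^2\big),\qquad e_j=\max\{2,2m_j-1\}.
\]

\begin{lemma}\label{lem:model}
{\rm(i)} If $q$ is a model, so is $T_tq$, and it has zeros if and only if $q$ does. As $t\to0$, $T_tq-q^\circ\to0$ in $C^1(\Sigma\times\R)$, uniformly along paths of models.

{\rm(ii)} To each $q\in\cQ$ near $q^\circ$ one can continuously assign a model $\hat q$, with $\widehat{q^\circ}=q^\circ$. All convex combinations of $q$ and $\hat q$ have the same zeros for $|b|\le\delta$, and $\hat q$ has no other zeros. The convergence in {\rm(i)} is uniform over these models.
\end{lemma}

\begin{proof}
(i) The first statement is clear, and $T_tq^\circ=q^\circ$. By homogeneity, $T_t\phi$ and its $z$-derivatives are $O(t^2)$. There is $c>0$ such that $|z''|\ge c|z|$ on the support of $\partial_b\phi$. So $\partial_bT_t\phi$ vanishes at $z\in\Sigma$ unless $|(z',tz'')|\le t/c$. Since $e_j\ge2$ and $\partial_b\phi$ is homogeneous of degree one, $\partial_bT_t\phi=O(t)$. The constants depend only on $c$ and on the $C^1$ norm of $\phi$.

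(ii) Write $q=q^\circ+\phi$. Let $\chi(z)\in[0,1]$ be a smooth function of $|z''|/|z|$, equal to $1$ when this ratio is at most $\frac13$ and to $0$ when it is at least $\frac23$. Near the support of $\chi$, the function
\begin{equation}\label{eq:mono}
b\mapsto\re\langle q(z,b),(z',0)\rangle
\end{equation}
has positive derivative and a unique zero $b(z)$. Take a smooth $\lambda(b)\in[0,1]$, supported in $(-\delta,\delta)$ and equal to $1$ for $|b|\le\delta/2$. Put
\[
\hat q(z,b)=q^\circ(z,b)+\chi(z)\phi(z,b(z))+(1-\chi(z))\lambda(b)\phi(z,b).
\]
Since $\phi$ is small, all the zeros in question have $|b|<\delta/2$, where $\lambda=1$. If $\chi(z)=0$, then $\hat q=q$ there. If $\chi(z)>0$, then for each convex combination the function \eqref{eq:mono} increases and vanishes only at $b(z)$, where again $\hat q=q$. Finally, all these models admit $c=\frac13$.
\end{proof}

\subsection{Removing zeros}
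The following lemma is a variant of the equivariant Hopf theorem (cf.\ \cite{IV,AED}). We include the proof because of the support condition. Let $q_0:\Sigma\times\R\to K$ be an equivariant $C^1$ map without zeros. Let $\cM$ be one of two convex classes:

\smallskip
(I) all models, if $q_0$ is a model;

(II) all equivariant $C^1$ maps which equal $q_0$ outside a compact set.

\smallskip
\noi Paths in class (II) are understood in the same way as paths of models. For $q,q'\in\cM$ without zeros, let $\deg_l(q,q')$ be the $l$-th coefficient of the degree of $(|z|-1,(1-s)q+sq')$ over $(s,b)\in[0,1]\times[-C,C]$, with $C$ large.

The orders of the isotropy groups on $\Sigma$ are the greatest common divisors of subsets of the weights. They form the set
\[
\cL=\{l\in\N:\ l\zeta\in V(A_0)\}.
\]
By {\bf (D2)}, $\deg_l=0$ for $l\notin\cL$.

\begin{lemma}\label{lem:hopf}
{\rm(i)} If all $\deg_l(q,q')$ vanish, then $q$ and $q'$ are joined by a path in $\cM$ without zeros.

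{\rm(ii)} Let $c_l$, $l\in\cL$, be integers. In case {\rm(I)}, assume that $c_l=0$ whenever $l\zeta$ is simple. Then there is $q\in\cM$ without zeros such that $\deg_l(q_0,q)=c_l$ for all $l\in\cL$.
\end{lemma}

\begin{proof}
For $l\in\cL$ let $K_l$ be the fixed space of $\Z_l$. It is spanned by the coordinates with $l\mid k_j$. Put $g_l=\dim_\C K_l$ and $\Sigma_l=\Sigma\cap K_l$. Let $\Sigma_l^*\subset\Sigma_l$ be the part where all these $g_l$ coordinates are non-zero. Its points have isotropy $\Z_l$, and $\Sigma_l^*/S^1$ is a connected orientable manifold of dimension $2g_l-2$. Over $\Sigma_l^*$, an equivariant map $q$ amounts to the map
\[
\bar q=(q_j/z_j):\ (\Sigma_l^*/S^1)\times\R\to\C^{g_l}.
\]
A compactly supported change of $\bar q$ extends, by an invariant cut-off, to a change of $q$ supported where the isotropy is contained in $\Z_l$. It affects no $\Sigma_{l'}$ with $l'>l$, and no circle $\Sigma_{l'}$ with $l'\neq l$ and $l'\zeta$ simple.

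Such a change preserves $\cM$, except in case (I) with $K_l\subset\{z''=0\}$. In that case $\bar q=b\,\mathbf 1+\bar\phi(z)$, where $\mathbf 1=(1,\dots,1)$. We then use the induced map $\Sigma_l^*/S^1\to\C^{g_l}/\R\mathbf 1$ in place of $\bar q$, and only make changes independent of $b$.

In either case we have a map $\Omega\to\R^e$ on a connected orientable manifold of dimension $e-1$. Its zeros correspond to the orbits of zeros of $q$ over $\Sigma_l^*$, and it can be changed freely on compact sets. Moreover, $e\ge2$ unless we are in case (I) and $l\zeta$ is simple. We treat the elements of $\cL$ in decreasing order.

(i) Start from the segment joining $q$ and $q'$. Suppose that the path already has no zeros over $\Sigma_{l'}$ for $l'>l$. Its zeros over $\Sigma_l$ then have isotropy $\Z_l$. By Sard's theorem, after a small perturbation with fixed ends they form finitely many regular orbits over $\Sigma_l^*$. In case (I) we take this perturbation independent of $b$; such perturbations already span $K_l$ at each of these points.

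By {\bf (D2)} and {\bf (D3)}, the signed number of zeros of the resulting map $(0,1)\times\Omega\to\R^e$ is $\pm\deg_l(q,q')=0$. Enclose the zeros in an embedded ball and remove them by Hopf's degree theorem. For $e=1$ this only says that the values at the ends of an interval have the same sign.

(ii) Start from $q=q_0$. Suppose that $q$ has no zeros over $\Sigma_{l'}$ and has the required coefficients for all $l'>l$. If $e=1$, then $q=q_0$ over $\Sigma_l$ and there is nothing to do. Otherwise, a small perturbation as above removes all zeros over $\Sigma_l$ for dimensional reasons. Then $\deg_l(q_0,q)$ is defined by restriction to $K_l$. Change the map $\Omega\to\R^e\setminus\{0\}$ on a ball by an element of $\pi_{e-1}(S^{e-1})=\Z$. By {\bf (D3)}, this changes $\deg_l(q_0,q)$ by any prescribed integer.
\end{proof}

\subsection{Local classification}\label{sub:class}
Divide the numbers $\omega>0$ for which $i\omega$ is an eigenvalue of $A_0$ into commensurability classes. Let $\zeta_a$ be the largest number of which all members of the $a$-th class are integer multiples. Each element of $V(A_0)$ is uniquely of the form $l\zeta_a$ with $l\in\N$.

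Apply the preceding constructions to all $\zeta_a$, with a common $\delta$. The corresponding subspaces $U$ are independent, so the cones in Lemma \ref{lem:real} can be taken disjoint. Let $q$ and $q_X$ now denote tuples, with one entry for each $a$. Define $R(X,q)$ by making all the corrections to $X$ at once. Solutions with frequency in $[\zeta_a-\delta,\zeta_a+\delta]$ stay in the $a$-th cone, so Lemma \ref{lem:real} remains true for each $a$.

Call a field $X\in\cH$ near $A_0$ {\it acyclic} if it has no frequency in any of the intervals $[\zeta_a-\delta,\zeta_a+\delta]$. It then has none in their integer multiples. So the numbers $\jump_\zeta X$, $\zeta\in V(A_0)$, are defined, and they are constant along paths of acyclic fields.

\begin{lemma}\label{lem:acyclic}
For each $\beta_*>0$, acyclic fields close enough to $A_0$ have no frequency $\beta\ge\beta_*$.
\end{lemma}

\begin{proof}
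By Lemma \ref{lem:elem}(i), such a frequency $\beta$ is close to one of the finitely many points $\beta_0\in Z(A_0)\cap[\beta_*,\infty)$. We have $k\beta_0=p\zeta_a$ for some $a$ and some $k,p\in\N$. The field also has the frequency $\beta/p$, which is close to $\zeta_a/k$. Since $M(A_0,\zeta_a/k)\subset k\N$, Lemma \ref{lem:elem}(ii) shows that it has the frequency $k\beta/p$. This is close to $\zeta_a$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:local}
For each $\zeta\in V(A_0)$ let $c_\zeta\in\frac m2+\Z$ be given, where $m$ is the algebraic multiplicity of $i\zeta$. Assume that $c_\zeta=\pm\frac12$ if $\zeta$ is simple. Let $\cE$ be the set of acyclic fields with these jumps in a small ball around $A_0$. Then:
\begin{itemize}
\item[\rm(i)] there is a homotopy $\Phi_t$, $0\le t\le1$, from a neighborhood of $A_0$ in $\cH$ to $\cH$, with $\Phi_1={\rm Id}$, $\Phi_0\equiv A_0$ and $\Phi_t(A_0)=A_0$, which maps fields of $\cE$ into $\cE$ for $t>0$;
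\item[\rm(ii)] $\cE$ meets every neighborhood of $A_0$;
\item[\rm(iii)] for every neighborhood $\cU$ of $A_0$, any two fields of $\cE$ close enough to $A_0$ are joined by a path in $\cE\cap\cU$.
\end{itemize}
\end{proposition}

\begin{proof}
If $A_0$ is hyperbolic, all nearby fields belong to $\cE$ and the statements are trivial. Assume that it is not.

(i) First move $X$ along
\[
R\big((1-s)X+sA_0,\ (1-s)q_X+s\hat q_X\big),\qquad 0\le s\le1 .
\]
Then follow $R(A_0,T_t\hat q_X)$ as $t$ decreases from $1$ to $0$. By Lemmas \ref{lem:real} and \ref{lem:model}, this deformation is continuous up to its end point $A_0$ and fixes $A_0$. It keeps acyclic fields acyclic before the end. Reparametrizing it gives $\Phi$.

(ii) Let $q_0$ and $q_1$ be tuples of models without zeros. For small $t$, apply Lemma \ref{lem:real}(iii) to the path $R(A_0,T_t((1-s)q_0+sq_1))$. By homotopy invariance, $T_t$ does not change the degree, and for small $t$ there are no zeros with $|b|\ge\delta$. By {\bf (D2)}, $\ind_l$ at frequencies near $\zeta_a$ equals $\ind_1$ at frequencies near $l\zeta_a$. Hence
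\begin{equation}\label{eq:diff}
\jump_{l\zeta_a}R(A_0,T_tq_1)-\jump_{l\zeta_a}R(A_0,T_tq_0)=\pm\deg_l\big(q_0^{(a)},q_1^{(a)}\big).
\end{equation}
Take a hyperbolic matrix $B$ near $A_0$ with $\jump_\zeta B=c_\zeta$ for all simple $\zeta$. The remaining differences $c_\zeta-\jump_\zeta B$ are integers. Put $q_0=\hat q_B$. By the construction in (i), $R(A_0,T_tq_0)$ has the same jumps as $B$. Lemma \ref{lem:hopf}(ii) and \eqref{eq:diff} now give $q_1$ such that $R(A_0,T_tq_1)\in\cE$ for all small $t$.

(iii) Let $X,X'\in\cE$ be so close to $A_0$ that their tracks under $\Phi$ lie in $\cU$. By \eqref{eq:diff} and Lemma \ref{lem:hopf}(i), $\hat q_X$ and $\hat q_{X'}$ are joined by a path $q_s$ of tuples of models without zeros. For small $t$, the path $R(A_0,T_tq_s)$ lies in $\cE\cap\cU$ and connects the two tracks.
\end{proof}

For Theorem \ref{thm:branch} we need an analog in which only one frequency is forbidden. Let $\cO\subset\cH$ be the set of fields which do not have frequency $1$. A loop in $\cO$ near $A_0$ has an index, defined by filling it with a disc and taking $\beta\equiv1$.

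\begin{proposition}\label{prop:loops}
For each small ball $\cU\subset\cH$ around $A_0$ there is an open ball $\cU'\subset\cU$ around $A_0$ such that:
\begin{itemize}
\item[\rm(i)] every loop in $\cO\cap\cU'$ with zero index is contractible in $\cO\cap\cU$;
\item[\rm(ii)] for $l\in\N\cap V(A_0)$ and $c\in\Z$, each point of $\cO\cap\cU'$ is the base point of a loop in $\cO\cap\cU$ with $\ind_l=c$ and all other coefficients zero.
\end{itemize}
\end{proposition}

\begin{proof}
If $1\notin Z(A_0)$, all fields near $A_0$ lie in $\cO$ and (ii) is void. Otherwise use Lemma \ref{lem:real} for the single frequency $\zeta=1$, and put $\phi_X=q_X(\cdot,0)$. Since $q^\circ(\cdot,0)=0$, the path
\[
R\big((1-s)X+sA_0,\ (1-s)q_X+s(q^\circ+\phi_X)\big)
\]
stays in $\cO$ if $X\in\cO$. It can be continued in $\cO$ by $R(A_0,q^\circ+t\phi_X)$, with $t$ decreasing to any positive value. Choose $\cU'$ so that these paths stay in $\cU$.

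Conversely, take any compact family of equivariant $C^1$ maps $\phi:\Sigma\to K\setminus\{0\}$. For small $t$ it gives a family $R(A_0,q^\circ+t\phi)$ in $\cO\cap\cU$, and degrees of loops correspond to indices up to sign. It thus suffices to prove (i) and (ii) for loops of such maps $\phi$, with no restriction on their size. After smoothing and reparametrization, a based loop is an element of class (II), with $b$ as the loop parameter and $q_0$ the constant loop. Lemma \ref{lem:hopf} completes the proof.
\end{proof}

\section{Proof of necessity in Theorems \ref{thm:point} and \ref{thm:branch}}\label{sec:nec}

\subsection{From homogeneous fields to a nonlinearity}

\begin{lemma}\label{lem:slow}
Let $X:I\times[1,\infty)\to\cH$ be continuous, with $X(\alpha,s)\to A(\alpha)$ uniformly as $s\to\infty$. Let $\cZ\subset[1,\infty)\times(0,\infty)$ have compact intersection with each strip $\{s\le j\}$. Suppose that $X(\alpha,s)$ does not have frequency $\beta$ whenever $\alpha\in I$ and $(s,\beta)\in\cZ$. Then there are a nonlinearity $r$ and a continuous function $\sigma:\R^d\setminus\{0\}\to[1,\infty)$, tending to $\infty$ at the origin, such that no cycle of \eqref{eq:sys} satisfies $(\sigma(u(0)),\beta)\in\cZ$.
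\end{lemma}

\begin{proof}
By homogeneity and the Arzel\`a--Ascoli theorem, for each $j$ there is $\varepsilon_j\in(0,1/j)$ such that the inequality
\begin{equation}\label{eq:approx}
|\beta\dot u-X(\alpha,s)(u)|\le\varepsilon_j|u|
\end{equation}
has no non-zero $2\pi$-periodic solution with $(s,\beta)\in\cZ$ and $s\le j+1$. Approximate $X$ by a family $\tilde X$ which is smooth in $s$ as a map into $C(I;\cH)$, with error at most $\varepsilon_j/2$ on $[j,j+1]$. Take a smooth non-decreasing unbounded function $\lambda:\R\to[1,\infty)$, and put $f(\alpha,0)=0$ and
\[
\sigma(x)=\lambda(-\log|x|),\qquad f(\alpha,x)=\tilde X(\alpha,\sigma(x))(x),\qquad r=f-A(\alpha)x .
\]
We can impose an arbitrary positive upper bound on $\lambda'$ on each set $\{j-1\le\lambda\le j+2\}$ and still keep $\lambda$ unbounded. We use this twice.

First, $D_xf$ differs from the derivative of the field $\tilde X(\alpha,s)$, taken at $s=\sigma(x)$, by at most $\|\partial_s\tilde X\|\lambda'$. With suitable bounds, $D_xf(\alpha,x)\to A(\alpha)$ uniformly as $x\to0$. Thus {\bf (N)} holds.

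Second, $|f(\alpha,x)|\le C|x|$ with $C$ independent of $\lambda$. So along a cycle $\log|u|$ varies by at most $2\pi C/\beta$. Suppose that $s=\sigma(u(0))\in[j,j+1]$ and $(s,\beta)\in\cZ$. Then $1/\beta$ is bounded in terms of $j$. With suitable bounds on $\lambda'$ we get $\|\tilde X(\alpha,\sigma(u(t)))-\tilde X(\alpha,s)\|\le\varepsilon_j/2$ for all $t$. Hence $u$ satisfies \eqref{eq:approx}, which is impossible.
\end{proof}

\subsection{Necessity in Theorem \ref{thm:point}}
Suppose that (c) fails, and let $\theta$ be a tight phase given by Lemma \ref{lem:phase}. Let $\cE_\alpha$ be the set from Proposition \ref{prop:local} for the matrix $A(\alpha)$ and the jumps of $\theta(\alpha,\cdot)$. Call a subset of $\cH$ {\it large at} $\alpha$ if it contains all fields of $\cE_\alpha$ close enough to $A(\alpha)$. Large sets are non-empty, and finite intersections of large sets are large. By Lemma \ref{lem:acyclic}, the set
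\[
\cH_j(\alpha)=\{X\in\cH:\ \|X-A(\alpha)\|<1/j,\ X \text{ has no frequency}\ge1/j\}
\]
is large at $\alpha$.

\medskip
{\it Step I: Properties of large sets.} Let $\cN$ be large at $\alpha$. We claim the following.
\begin{itemize}
\item[\bf(L1)] $\cN$ is large at all $\alpha'$ near $\alpha$.
\item[\bf(L2)] $\cN$ contains a path connected set which is large at $\alpha$.
\item[\bf(L3)] There is a large set $\cN'\subset\cN$ with the following property. For each large $\cN''$ there is a large $\cN'''$ such that every loop in $\cN'$ based at a point of $\cN'''$ is homotopic in $\cN$, with fixed base point, to a loop in $\cN''$. All sets here are large at $\alpha$.
\end{itemize}
For {\bf (L2)}, take the path component of $\cN$ provided by Proposition \ref{prop:local}(iii).

For {\bf (L3)}, let $\cN'$ and $\cN'''$ consist of the fields of $\cE_\alpha$ whose tracks $\Phi_t$, $t>0$, stay in $\cN$ and in $\cN''$, respectively. These sets are large because $\Phi_t$ fixes $A(\alpha)$. A loop $\ell$ in $\cN'$ is homotopic in $\cN$ to the loop $\Phi_t\ell$ conjugated by the track of the base point. For small $t$ the latter loop lies in $\cN''$.

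To prove {\bf (L1)}, use the notation of Subsection \ref{sub:class} for $A_0=A(\alpha)$. If $A(\alpha)$ is hyperbolic, $\cN$ contains a neighborhood of $A(\alpha)$ and the claim is clear. Otherwise let $\cB$ be the finite set of the numbers $l(\zeta_a\pm\delta)$ with $l\zeta_a\in V(A(\alpha))$. Choose an open ball $\cU$ around $A(\alpha)$ such that $\cE_\alpha\cap\cU\subset\cN$, no field in $\cU$ has a frequency in $\cB$, and \eqref{eq:vertical} holds in $\cU$ for $\beta,\beta'\in\cB$. Let $J$ be an interval neighborhood of $\alpha$ in $I$ with $A(J)\subset\cU$. Then $J\times\cB$ avoids $Z$.

Let $\alpha'\in J$, and let $X\in\cE_{\alpha'}$ be close enough to $A(\alpha')$. Then $X\in\cU$, and by Lemma \ref{lem:acyclic} it has no frequency $\ge\min\cB$. In particular, $X$ is acyclic with respect to $A(\alpha)$. Moreover,
\[
\vartheta(A(\alpha'),X;\beta)=\theta(\alpha',\beta)\qquad\text{for }\beta\in\cB .
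\]
Indeed, the two sides agree for large $\beta$, and they have the same increments by \eqref{eq:vertical} at $A(\alpha')$, Lemma \ref{lem:jump}(i) and the definition of $\cE_{\alpha'}$. Now keep $X$ fixed and move $\alpha'$ to $\alpha$ within $J$. By {\bf (H)}, both sides are continuous branches of the same argument, so the equality persists. Formula \eqref{eq:vertical} at $A(\alpha)$ then shows that $X\in\cE_\alpha$. Hence $X\in\cN$.

\medskip
{\it Step II: Partitions.} We construct successively finer finite partitions of $I$ into closed intervals. Each interval $J$ of the $j$-th partition has length at most $1/j$, a marked endpoint $\alpha_J$, and two sets $\cN'_J\subset\cN_J\subset\cH_j(\alpha_J)$ such that:
\begin{itemize}
\item the pair $\cN_J,\cN_J'$ satisfies {\bf (L3)} at $\alpha_J$;
\item $\cN'_J$ is path connected and large at every point of $J$;
\item $\cN_{\tilde J}\subset\cN'_J$ for each interval $\tilde J\subset J$ of the next partition.
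\end{itemize}
To subdivide $J$, put $\cN(\alpha)=\cN'_J\cap\cH_{j+1}(\alpha)$ for $\alpha\in J$. Choose $\cN'(\alpha)$ by {\bf (L3)}, and shrink it to a path connected large set by {\bf (L2)}. By {\bf (L1)}, it is large on a neighborhood of $\alpha$. Cousin's lemma gives a finite partition of $J$ into short intervals, each of which lies in the neighborhood attached to one of its points. Split the intervals at these points, and use them as marks. The first partition is obtained in the same way from $\cN(\alpha)=\cH_1(\alpha)$.

For each endpoint $a$ of the $j$-th partition choose a path connected set $C_j(a)$ which is large at $a$. We require it to lie in $\cN'_J$ for the adjacent intervals $J$, and in $C_{j-1}(a)$ if that set is defined. Call a path $Y:I\to\cH$ {\it $j$-adapted} if $Y(J)\subset\cN'_J$ and $Y(a)\in C_j(a)$ for all intervals and endpoints of the $j$-th partition. Such paths exist, with any prescribed values $Y(a)\in C_j(a)$.

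\medskip
{\it Step III: Gluing the scales.} Start with a $1$-adapted path $Y_1$. Given a $j$-adapted path $Y_j$, choose a $(j+1)$-adapted path $\tilde Y$. For each endpoint $a$ of the $j$-th partition, join $Y_j(a)$ to $\tilde Y(a)$ by a path $p_a$ in $C_j(a)$.

Let $J$ be an interval of the $j$-th partition, oriented from $a=\alpha_J$ to its other endpoint $a'$. Let $\tilde J\subset J$ be the interval of the next partition which contains $a$. The loop
\[
\ell=p_a^{-1}\cdot Y_j|_J\cdot p_{a'}\cdot(\tilde Y|_J)^{-1}
\]
lies in $\cN'_J$ and is based at $\tilde Y(a)$. We may choose $\tilde Y(a)$ in advance in the set $\cN'''$ which {\bf (L3)} assigns to $\cN''=\cN'_{\tilde J}$; there are at most two such requirements at each point. Then $\ell$ is homotopic in $\cN_J$ to a loop $\ell'$ in $\cN'_{\tilde J}$. Insert $\ell'$ into $\tilde Y|_{\tilde J}$ at $a$, reparametrizing within $\tilde J$. Doing this for every $J$ gives a $(j+1)$-adapted path $Y_{j+1}$.

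By construction, the paths $Y_j|_J$, $Y_{j+1}|_J$, $p_a$ and $p_{a'}$ define a map of the boundary of $J\times[j,j+1]$ which extends to a map of this rectangle into $\cN_J$. Together, these extensions form a continuous map $X:I\times[1,\infty)\to\cH$ with
\[
X(J\times[j,j+1])\subset\cH_j(\alpha_J).
\]
Lemma \ref{lem:slow} applies with $\cZ=\{(s,\beta):2/s\le\beta\le s\}$. If cycles of the resulting system converged to $(\alpha,\beta,0)$ with $\beta>0$, all but finitely many of them would satisfy $(\sigma(u(0)),\beta)\in\cZ$. So there is no Hopf point, and (a) fails. \hfill$\Box$

\subsection{Necessity in Theorem \ref{thm:branch}}
Suppose that $w(\gamma)=0$ for all contours without crossings, and let $\theta$ be a phase.

\medskip
{\it Step I: Forbidding one frequency at a time.} We show that for each $j\ge2$ there is a continuous map $X_j:I\times[1/j,j]\to\cH$ such that $\|X_j(\alpha,\beta)-A(\alpha)\|\le1/j$ and $X_j(\alpha,\beta)$ does not have frequency $\beta$.

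Put $\bar A(\alpha,\beta)=A(\alpha)/\beta$. Divide $I\times[1/j,j]$ by a fine rectangular grid. For each cell $Q$ we can then find balls $\cU'_Q\subset\cU_Q$ as in Proposition \ref{prop:loops}, with $\bar A(Q)\subset\cU'_Q$ and with $\cU_Q$ of diameter at most $j^{-2}$. For $l\in\N$ let
\[
V_l=\{(\alpha,\beta):\ (\alpha,l\beta)\in V\}=\{(\alpha,\beta):\ l\in V(\bar A(\alpha,\beta))\}.
\]
Only finitely many of these sets meet the rectangle. Whenever an edge $e$ of the grid meets $V_l$, fix a point $p(e,l)\in e\cap V_l$.

The condition $\det(il-B)=0$ has real codimension two. On the union of the edges we can therefore approximate $\bar A$ arbitrarily well by a continuous matrix function $B$ with values in $\cO$. On the union of the edges which avoid $V_l$, the function $\theta(\alpha,l\beta)$ is a continuous branch of $\frac1{2\pi}\arg\det(il-\bar A)$. Hence $\frac1{2\pi}\arg\det(il-B)$ also has a continuous branch there. Choose its values at the remaining vertices arbitrarily.

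For an oriented edge $e$, let $c_l(e)$ be the increment of $\frac1{2\pi}\arg\det(il-B)$ along $e$ minus the difference of the chosen values at its ends. This is an integer, and it is zero if $e$ avoids $V_l$. By \eqref{eq:linear}, the loop $B|_{\partial Q}$ has
\[
\ind_l=\sum_{e\subset\partial Q}c_l(e).
\]
At each point $p(e,l)$, insert into $B|_e$ a loop in $\cO$ with $\ind_l=-c_l(e)$ and no other non-zero coefficient. If $B$ is close enough to $\bar A$, Proposition \ref{prop:loops}(ii) at the matrix $\bar A(p(e,l))$ provides such a loop inside the balls $\cU'_Q$ of the adjacent cells, whatever the value of $c_l(e)$.

The boundary of each cell is now mapped to a loop of zero index in $\cO\cap\cU'_Q$. By Proposition \ref{prop:loops}(i), the map extends over the cell with values in $\cO\cap\cU_Q$. Multiplying the extension by $\beta$ gives $X_j$.

\medskip
{\it Step II: Cutting the branches.} Let $\beta_j(s)$ equal $1/j$ for $s\le2j$, equal $j$ for $s\ge2j+1$, and be affine in between. Put
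\[
X(\alpha,s)=X_j(\alpha,\beta_j(s))\qquad\text{for } s\in[2j,2j+1],\ j\ge2 .
\]
Interpolate linearly on the intervals in between, and extend $X$ as a constant in $s$ for $s\le4$. Apply Lemma \ref{lem:slow}, with $\cZ$ the union of the graphs of $\beta_j$ over $[2j,2j+1]$.

Suppose that the resulting system has a branch $\Gamma$. The function $s=\sigma(u(0))$ is continuous and unbounded on $\Gamma$. Choose $j$ so large that all frequencies on $\Gamma$ lie in $(1/j,j)$ and that $s<2j$ somewhere on $\Gamma$. On $\Gamma$, the function $\beta-\beta_j(s)$ is positive where $s\le2j$ and negative where $s\ge2j+1$. Since $\Gamma$ is connected, it vanishes at some cycle. For this cycle $(s,\beta)\in\cZ$, a contradiction. \hfill$\Box$

\section{Proof of Corollaries \ref{cor:isolated}, \ref{cor:robust} and Theorem \ref{thm:interval}}\label{sec:rest}

\subsection{Proof of Corollary \ref{cor:isolated}}
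Here $V$ is a finite subset of the interior of $\Pi$. By the argument principle, the winding number of $\Lambda$ around a point $(\alpha,\omega)\in V$ is, up to sign, the net crossing number through $i\omega$. If one of these numbers is non-zero, a small loop satisfies both criteria.

If all of them vanish, a phase exists. Near a simple point the critical eigenvalue $\mu(\alpha)$ then stays on one side of the imaginary axis. So the factor $i\beta-\mu(\alpha)$ of $\Lambda$ stays in a closed half-plane, and the jump is $\pm\frac12$. The phase is tight, and both criteria fail. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:robust}}
A compact set which avoids $V$ still does so after a small perturbation of $A$. Near the critical point of a crossing, $M$ remains contained in $\{1\}$ and the critical eigenvalue remains simple. If this eigenvalue stays on the axis, the segment is still a crossing. If it leaves the axis, $n$ decreases by one and $w$ gains a term $\pm\frac12$. The remaining change of $w$ is small, and it is zero because $2w\in\Z$. Thus $|w|-n/2$ does not decrease and $n$ does not increase. \hfill$\Box$

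\subsection{Proof of Theorem \ref{thm:interval}}
Let $A$ be a selector. By (i), $M(A(\alpha),\beta_1)\subset\{2\}$, so the line $\beta=\beta_1$ avoids $V$. The same is true of the line $\beta=3\beta_1$. By (ii) and (iii), the rectangle formed by these lines and by $\alpha=\alpha_1$, $\alpha=\alpha_2$ is a contour. Its number of crossings $n\in\{0,1\}$ is the number of imaginary pairs of $A(\alpha_2)$.

The function $\Lambda$ has no zeros with $0\le\beta\le\beta_1$ or $\beta\ge3\beta_1$. To compute $w$, we may therefore move the horizontal sides to $\beta=0$ and $\beta=\infty$, where they contribute nothing. A vertical half-line contributes one quarter of the difference between the numbers of stable and unstable eigenvalues. If $A(\alpha_2)$ has $k>0$ unstable eigenvalues, then
\[
|w|=\tfrac14\big(d-(d-2k-2n)\big)=\tfrac12(k+n)>\tfrac n2 ,
\]
and Theorem \ref{thm:point} applies. \hfill$\Box$

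\section{Appendix: $S^1$-degree}
Let $H$ be an orthogonal representation of $S^1$, and let $\Omega\subset\R\oplus H$ be open, bounded and invariant. Let $f:\overline\Omega\to H$ be equivariant, with no zeros on $\partial\Omega$ and no zeros fixed by the whole circle. The $S^1$-degree assigns to $f$ integers $\deg_l f$, $l\in\N$, almost all zero. In infinite dimensions, $f$ must be a compact perturbation of the projection onto $H$. The operators $F_X$ take this form after composition with $(\beta\frac d{dt}+1)^{-1}$. We use the following standard properties \cite{DGJM,IV,AED}.

\medskip
\noi{\bf (D1)} The degree is additive with respect to the domain, vanishes if there are no zeros, and is invariant under homotopies without zeros on the boundary. It is unchanged by suspension. Composition with an equivariant linear isomorphism (a compact perturbation of the identity) multiplies it by a sign which depends only on the homotopy class of the isomorphism.

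\medskip
\noi{\bf (D2)} The number $\deg_lf$ equals $\deg_1$ of the restriction of $f$ to the fixed space of $\Z_l$, regarded as a map equivariant under $S^1/\Z_l\simeq S^1$. If there are no free orbits, then $\deg_1f=0$.

\medskip
\noi{\bf (D3)} If $f$ is $C^1$ and all its zeros are regular and lie on free orbits, then $\deg_1f$ is the number of these orbits, each counted with the sign of the Jacobian of $f$ on an oriented slice.

\medskip
\noi{\bf (D4)} Let $(B_\xi,\beta_\xi)$ be a continuous family of invertible matrices and frequencies over a disc $D$, with $\beta_\xi\notin Z(B_\xi)$ on $\partial D$. Then $\deg_l$ of the map $(\|u\|-1,\beta_\xi\dot u-B_\xi u)$ equals the winding number of $\det(il\beta_\xi-B_\xi)$ along $\partial D$, multiplied by a sign which depends only on $d$ and on the sign of $\det B_\xi$.

\end{document}
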